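# Grenander functionals and exact minimax tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral functionals of the Grenander estimator, among them the likelihood ratio, are used to test uniformity against decreasing densities. Their null limit laws were found by Groeneboom and Pyke and by Groeneboom. We determine the exact asymptotic minimax power in this problem under Hellinger separation. It is attained by an explicit and essentially unique test, an exponential average of the standardized empirical process. No smooth Grenander functional attains it: each needs at least 2.31 times as many observations, and the likelihood ratio test needs about 4.63 times as many. We also solve the problem for ordered normal means, where only the rate was known. Both solutions follow from one theorem on mixture models, which further gives exact minimax tests against convex decreasing densities and against all normal location mixtures. In the last case the critical squared Hellinger distance has order $(\log n)^{1/4}/n$.

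*AMS subject classifications:* Primary 62G10; secondary 62C20, 62E20.

*Keywords:* Grenander estimator, minimax testing, likelihood ratio test, simple order, normal mixtures.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a decreasing density $f$ on $[0,1]$, with empirical distribution function $\mathbb F_n$. Maximizing the likelihood over all such densities gives the Grenander estimator $\hat f_n$ [7], the left derivative of the least concave majorant of $\mathbb F_n$. Its behavior at the uniform density is of interest because of the problem of testing $f=1$ against decreasing alternatives, which arises when independent $p$-values are combined [19]. The natural statistics are
$$
Q_n(h)=\frac{2n}{h''(1)}\int_0^1\{h(\hat f_n(x))-h(1)\}\,dx .
$$
For $h(x)=x\log x$ this is twice the log likelihood ratio.

**Theorem 1.1** (Groeneboom and Pyke [9], Groeneboom [8]). *Let $f=1$, and let $h(x)=(x-1)^2$ or $h(x)=x\log x$. Then*
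$$
\frac{Q_n(h)-\log n}{\sqrt{3\log n}}\xrightarrow{\mathcal D}N(0,1).
$$

Other smooth $h$ are treated in [8] and [17], and a penalized likelihood ratio test in [22]. These results give critical values. They leave open whether the tests are the best possible, and what the best test is if they are not.

We measure the distance to the null hypothesis by
$$
\Delta(f)=4n\int(\sqrt f-1)^2 ,
$$
which is asymptotic to $n\int(f-1)^2$ if $f\to1$ uniformly. The *guaranteed power* of a test $\varphi$ against a class $\mathcal F$ is
$$
\beta_n(\varphi,r)=\inf\{\mathbb E_f\varphi:\ f\in\mathcal F,\ \Delta(f)\ge r\}.
$$
Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha)$. Tests $\varphi_n$ have *asymptotic level* $\alpha$ if $\limsup\mathbb E_0\varphi_n\le\alpha$.

The Gaussian counterpart is the *normal means model*. Here the $X_i\sim N(\theta_i,1)$ are independent, equality of the means is tested against $\theta_1\ge\dots\ge\theta_n$, and $\Delta=\sum(\theta_i-\bar\theta)^2$. The likelihood ratio test is Bartholomew's $\bar\chi^2$ test [3], and the maximin problem among linear contrasts was solved in [1]; see also [18]. Wei, Wainwright and Guntuboyina [21] proved that the critical order of $\Delta$ is $\sqrt{\log n}$, both for the $\bar\chi^2$ test and for the best test. To our knowledge, neither the minimax power nor a test attaining it has been found in either model.

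Let $k(s)=e^{-|s|/2}$ and define
$$
J(x)=\int_{\mathbb R}\bigl(e^{xk(s)}-1\bigr)\,ds,\qquad
\Gamma=\min_{x>0}\frac{J(x)}{x^2}=\frac{J(A)}{A^2},\qquad a=\sqrt A. \tag{1.1}
$$
The minimizer $A$ is unique, since $J(x)/x^2$ is strictly convex and tends to infinity at both ends. Here $J(x)=4\sum_{j\ge1}x^j/(j\cdot j!)$, so $a\approx1.579$ and $\gamma:=\sqrt{\Gamma/2}\approx1.3363$. Our statistic is
$$
T_n=\frac1{\sqrt{2J(A)\log n}}\int_{1/(n+1)}^{n/(n+1)}\left[\exp\left\{a\frac{\sqrt n\,(\mathbb F_n(t)-t)}{\sqrt{t(1-t)}}-\frac{a^2}2\right\}-1\right]\frac{dt}{t(1-t)} .
$$

**Theorem 1.2.** *Let $\mathcal F$ be the class of all decreasing densities on $[0,1]$, and let $\rho>0$. The test $1\{T_n>z\}$ has size tending to $\alpha$, and*
$$
\beta_n\bigl(1\{T_n>z\},\rho\sqrt{\log n}\bigr)\longrightarrow\Phi(\gamma\rho-z).
$$
*All tests $\varphi_n$ of asymptotic level $\alpha$ satisfy $\limsup\beta_n(\varphi_n,\rho\sqrt{\log n})\le\Phi(\gamma\rho-z)$. If their guaranteed power converges to this bound, then $\mathbb E_0|\varphi_n-1\{T_n>z\}|\to0$.*

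The same statistic is thus optimal for all $\alpha$ and $\rho$. The classical tests are not optimal.

**Theorem 1.3.** *Let $h$ be measurable and locally bounded on $[0,\infty)$ and three times differentiable at $1$, with $h''(1)\ne0$. Let $\varphi_{n,h}$ reject if $Q_n(h)>\log n+z\sqrt{3\log n}$.*

*(a) The size of $\varphi_{n,h}$ tends to $\alpha$, and $\limsup\beta_n(\varphi_{n,h},\rho\sqrt{\log n})\le\Phi(\rho/\sqrt3-z)$.*

*(b) For $h(x)=x\log x$, this guaranteed power tends to $\Phi(\rho/(2\sqrt3)-z)$.*

*(c) In the normal means model, the guaranteed power of the level $\alpha$ $\bar\chi^2$ test at separation $\rho\sqrt{\log n}$ tends to $\Phi(\rho/\sqrt3-z)$.*

Since $\Delta(f)$ is proportional to $n$, ratios of these constants are ratios of sample sizes. Every $Q_n(h)$ loses a factor of at least $\sqrt3\gamma\approx2.3145$, and the likelihood ratio loses exactly $2\sqrt3\gamma\approx4.629$. The first loss already occurs among densities tending uniformly to 1, where the Hellinger, Kullback–Leibler and $\chi^2$ distances are asymptotically proportional.

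Theorem 1.2 is a case of a result on mixture models. Let the observations have density $f$ with respect to a null distribution $P_0$. Integrals, norms and inner products refer to $P_0$, and $\|\cdot\|$ is the $L_2$-norm. For bounded $\psi$ with mean zero, put
$$
g=\sqrt n(f-1),\qquad Z(\psi)=n^{-1/2}\sum_{i=1}^n\psi(X_i),\qquad\text{so that }\ \mathbb E_fZ(\psi)=\langle g,\psi\rangle .
$$
In the normal means model we take Lebesgue measure on $[0,1]$ and put $g(x)=\sqrt n(\theta_{\lceil nx\rceil}-\bar\theta)$. We then use only centered $\psi$ that are constant on the intervals $((i-1)/n,i/n]$, and put $Z(\psi)=n^{-1/2}\sum\psi(i/n)X_i$. In that model $\Delta=\|g\|^2$ and $Z(\psi)\sim N(\langle g,\psi\rangle,\|\psi\|^2)$.

Now let $k$ be any integrable function of the form
$$
k(s)=\mathbb E\,e^{-\tau s^2},\qquad\tau\text{ a positive random variable}, \tag{1.2}
$$
and define $J,\Gamma,A,a$ by (1.1). Let $S=S_n\subset\mathbb R$ be a union of at most two intervals, with total length $V=V_n\to\infty$. Let $\psi_s$, $s\in S$, be a jointly measurable family of centered functions, which may depend on $n$. We call a quantity *negligible* if it is $O(V^{-q})$ for every $q$, uniformly in its arguments.

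**Condition 1.1.**

(i) The quantities $n^{-1/2}\|\psi_s\|_\infty$ and $\langle\psi_s,\psi_r\rangle-k(s-r)$ are negligible.

(ii) For $N\le V$ and $s_1,\dots,s_N\in S$, there is an $f\in\mathcal F$, depending measurably on these points, for which $\|g-a\sum_i\psi_{s_i}\|$ is negligible.

(iii) There are events $R_n$ with $\mathbb P_0(R_n)\to0$ and the following property. Suppose that $f=f_n\in\mathcal F$ and $\limsup\mathbb P_f(R_n)<1$ along a subsequence. Then, along it, there are positive measures $\mu=\mu_n$ on $S$ such that
$$
\mu(I)\le V^{o(1)}\quad\text{uniformly over unit intervals }I, \tag{1.3}
$$
$$
\langle g,\psi_s\rangle\ge (k*\mu)(s)\quad\text{on }S,\text{ up to a negligible error}, \tag{1.4}
$$
$$
g=\int\psi_s\,\mu(ds)+g_1+g_2,\qquad \|g_1\|^2+\sqrt n\,\|g_2\|_1=o(\sqrt V). \tag{1.5}
$$
In the normal means model we require $g_2=0$.

Part (iii) says that alternatives which escape a crude preliminary test are nearly positive mixtures of the $\psi_s$. Define $W_n=\infty$ on $R_n$, and otherwise
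$$
W_n=\frac1{\sqrt{VJ(A)}}\int_S\bigl(e^{aZ(\psi_s)-A/2}-1\bigr)\,ds .
$$

**Theorem 1.4.** *Assume Condition 1.1, and let $r_n/\sqrt V\to\rho\in(0,\infty)$. The test $\varphi_n^*=1\{W_n>z\}$ has size tending to $\alpha$, and*
$$
\beta_n(\varphi^*_n,r_n)\longrightarrow\Phi(\rho\sqrt\Gamma-z).
$$
*All tests $\varphi_n$ of asymptotic level $\alpha$ satisfy $\limsup\beta_n(\varphi_n,r_n)\le\Phi(\rho\sqrt\Gamma-z)$. If $\beta_n(\varphi_n,r_n)$ converges to this bound, then $\mathbb E_0|\varphi_n-\varphi_n^*|\to0$.*

In Section 5 we verify the condition for decreasing densities and in the following three cases.

**Example 1.1** (Ordered normal means). Here $k(s)=e^{-|s|/2}$ and $V\sim2\log n$. The minimax power at $\Delta=\rho\sqrt{\log n}$ tends to $\Phi(\gamma\rho-z)$. By Theorem 1.3(c), Bartholomew's test has minimax efficiency $1/(\sqrt3\gamma)\approx0.432$.

**Example 1.2** (Convex decreasing densities on $[0,1]$). For the uniform null hypothesis, $k(s)=\frac32e^{-|s|/2}-\frac12e^{-3|s|/2}$ and $V\sim\log n$. Numerically, $\Gamma\approx5.50$.

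**Example 1.3** (Normal location mixtures). We test $N(0,1)$ against $N(0,1)*G$, where $G$ is an arbitrary distribution on $\mathbb R$. Here $k(s)=e^{-s^2/2}$ and $V\sim\sqrt{2\log n}$. The minimax power at $\Delta=\rho\,(2\log n)^{1/4}$ therefore tends to $\Phi(\rho\sqrt\Gamma-z)$, with
$$
\Gamma=\sqrt{2\pi}\,\min_{x>0}\sum_{j\ge1}\frac{x^{j-2}}{j!\sqrt j}\approx2.936 .
$$
The irregularity of this problem was discovered by Hartigan [12]. Earlier work covers two-component mixtures [10], detection boundaries on the scale of powers of $n$ [5, 6], and consistency of the nonparametric likelihood ratio test when $\Delta$ exceeds a power of $\log n$ [16]. We know of no earlier determination even of the minimax rate over all $G$.

Exponential averages of score statistics and average likelihood ratios are established tools; see [2, 20]. Minimizing a $\chi^2$-divergence over priors is the basis of the sharp theory of Ingster and Suslina [13] for sequence models, and priors built from geometric blocks were used in [21]. The difficulty here is that the components $\psi_s$ are correlated, so an alternative might become harder to detect by placing them close together. The inequality of Section 2 rules this out. Sections 3 and 4 prove Theorem 1.4, and Section 6 proves Theorem 1.3.

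## 2. An inequality for positive mixtures

To see what is needed, let $Z$ be a Gaussian process with covariance $k$ and mean $M=k*\mu$. Then $e^{aZ(s)-A/2}-1$ has mean $e^{aM(s)}-1$, and the squared norm of the signal is $\int M\,d\mu$. We show that
$$
\int_{\mathbb R}(e^{aM}-1)\,ds\ \ge\ A\Gamma\int M\,d\mu \tag{2.1}
$$
for every finite positive measure $\mu$. Equality holds for a single atom of mass $a$.

We need a truncated version. For integers $p\ge3$, put
$$
e_p(x)=\sum_{j=1}^p\frac{x^j}{j!},\qquad J_p(x)=\int_{-p}^pe_p(xk(v))\,dv,\qquad\Gamma_p=\min_{x>0}\frac{J_p(x)}{x^2},
$$
and $S^{(p)}=\{r:[r-p,r+p]\subset S\}$.

**Lemma 2.1.** *For every finite positive measure $\mu$, with $M=k*\mu$,*
$$
\int_Se_p(aM(s))\,ds\ \ge\ A\Gamma_p\int_{S^{(p)}}M\,d\mu .
$$
*Moreover, $\Gamma_p\uparrow\Gamma$.*

*Proof.* By (1.2),
$$
\tfrac12\{k(s+v)+k(s-v)\}=\mathbb E\,e^{-\tau s^2}e^{-\tau v^2}\cosh(2\tau sv)\ge\mathbb E\,e^{-\tau s^2}e^{-\tau v^2}\ge k(s)k(v),
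$$
because two decreasing functions of $\tau$ are positively correlated. Integration with respect to $\mu$ gives
$$
\tfrac12\{M(r+v)+M(r-v)\}\ge k(v)M(r).
$$
For integers $j\ge1$, the function $x^{j-1}$ is convex and nondecreasing on $[0,\infty)$. Hence
$$
\begin{aligned}
\int_SM^j\,ds&=\int\mu(dr)\int_Sk(s-r)M(s)^{j-1}\,ds\\
&\ge\int_{S^{(p)}}\mu(dr)\int_{-p}^pk(v)\,\frac{M(r+v)^{j-1}+M(r-v)^{j-1}}2\,dv\\
&\ge\int_{-p}^pk(v)^j\,dv\int_{S^{(p)}}M^{j-1}\,d\mu .
\end{aligned}
$$
Multiply by $a^j/j!$ and sum over $j\le p$. The right side becomes $\int_{S^{(p)}}M^{-1}J_p(aM)\,d\mu$, and $J_p(aM)\ge\Gamma_pAM^2$.

Finally, $J_p(x)/x^2\ge J_3(x)/x^2$, which tends to infinity at $0$ and $\infty$. So the minimizers stay in a compact subset of $(0,\infty)$, on which $J_p\uparrow J$ uniformly. ∎

The proof also applies with $S=\mathbb R$, and letting $p\to\infty$ gives (2.1).

## 3. The limit behavior of $W_n$

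In this section and the next, Condition 1.1 is in force. Since $\|\psi_s\|_\infty\ge\|\psi_s\|\to1$, part (i) implies that $n^{-1/2}$ is negligible.

**Lemma 3.1.** *Let $g=g_0+g_1+g_2$ and $\eta=n^{-1/2}\|g_0\|_\infty\le1/2$, with $g_2=0$ in the normal means model. Then*
$$
\bigl|\sqrt\Delta-\|g_0\|\bigr|\le\eta\|g_0\|+2\bigl(8\|g_1\|^2+2\sqrt n\|g_2\|_1\bigr)^{1/2}.
$$

*Proof.* For normal means this is the triangle inequality. Otherwise let $f_0=1+g_0/\sqrt n$. The function $2\sqrt n(\sqrt{f_0}-1)=2g_0/(1+\sqrt{f_0})$ differs from $g_0$ by at most $\eta|g_0|$. Also
$$
(\sqrt f-\sqrt{f_0})^2\le\min\{2(f-f_0)^2,|f-f_0|\}\le 8g_1^2/n+2|g_2|/\sqrt n,
$$
as one sees by distinguishing $|g_2|\le|g_1|$ from $|g_2|>|g_1|$. Now apply the triangle inequality. ∎

Write $m(s)=\langle g,\psi_s\rangle$ and $Y(s)=\exp\{a(Z(\psi_s)-m(s))-A/2\}$.

**Lemma 3.2.** *Let $f=f_n$ satisfy $\Delta\le V^2$. Let $w=w_n$ be nonrandom functions with $0\le w\le V^{o(1)}$ and $\int_Sw=O(\sqrt V)$. Then, under $\mathbb P_f$,*
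$$
\frac1{\sqrt{VJ(A)}}\int_S(1+w)(Y-1)\,ds\xrightarrow{\mathcal D}N(0,1).
$$

*Proof.* Fix $j$ and let $\psi=a(\psi_{s_1}+\dots+\psi_{s_j})$. Then $\|\psi\|=O(1)$, and $\epsilon=n^{-1/2}\|\psi\|_\infty$ is negligible. In the sampling model, write $f-1=2d+d^2$ with $d=\sqrt f-1$, so that $\sqrt n\|d\|\le V/2$. Then
$$
|\langle g,\psi\rangle|\le V\|\psi\|+\epsilon V^2,\qquad
\Bigl|\int\psi^2(f-1)\Bigr|\le\epsilon V\|\psi\|+\epsilon^2V^2 .
$$
Taylor's formula gives
$$
\mathbb E_f\,e^{\psi(X_1)/\sqrt n}=1+n^{-1}\bigl\{\langle g,\psi\rangle+\tfrac12\|\psi\|^2+\text{negligible}\bigr\}.
$$
So $\log\mathbb E_fe^{Z(\psi)}=\langle g,\psi\rangle+\frac12\|\psi\|^2$, up to a negligible error. For normal means this identity is exact. In both models,
$$
\mathbb E_f\prod_{i=1}^jY(s_i)=\prod_{i<l}\bigl\{1+c(s_i-s_l)\bigr\}+\text{negligible},\qquad c=e^{Ak}-1 .
$$

Expanding the product gives a sum over all graphs on $\{1,\dots,j\}$, with a factor $c(s_i-s_l)$ for each edge. These weights factor over connected components. The joint cumulant of $Y(s_1),\dots,Y(s_j)$ is therefore the sum over connected graphs, up to a negligible error.

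The function $c$ is bounded and integrable. Retaining only a spanning tree of each graph shows that the $j$th cumulant of $\int_S(1+w)(Y-1)$ is $O(V^{1+o(1)})$ for $j\ge2$. The mean is $o(1)$, and the variance is
$$
\iint_{S^2}c(s-r)\,ds\,dr+O(V^{1/2+o(1)})\sim VJ(A).
$$
After normalization, all cumulants of order at least 3 tend to zero. ∎

Taking $g=0$ and $w=0$, we get $W_n\xrightarrow{\mathcal D}N(0,1)$ under the null hypothesis. From now on, $u=\rho\sqrt\Gamma$.

**Lemma 3.3.** *For every real $x$,*
$$
\liminf_{n\to\infty}\ \inf\{\mathbb P_f(W_n>x):f\in\mathcal F,\ \Delta(f)\ge r_n\}\ \ge\ \Phi(u-x).
$$

*Proof.* Consider any sequence of such alternatives. Subsequences along which $\mathbb P_f(R_n)\to1$ satisfy the bound, so we may assume (1.3)–(1.5).

Put $M=k*\mu$ and $g_0=\int\psi_s\,\mu(ds)$. Since $k$ is integrable and decreasing in $|s|$, (1.3) gives $\sup M\le V^{o(1)}$. It also gives $\mu(S)\le V^{1+o(1)}$. Thus $n^{-1/2}\|g_0\|_\infty$ is negligible, and $\|g_0\|^2=\int M\,d\mu+o(1)$. By Lemma 3.1 and (1.5), $\Delta\le V^2$ for large $n$, and
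$$
\int M\,d\mu\ge(\rho-o(1))\sqrt V .
$$
Fix $p$ and $0<\rho'<\rho$. The set $S\setminus S^{(p)}$ is covered by $O(p)$ unit intervals, so it contributes at most $V^{o(1)}$ to this integral. By Lemma 2.1, for large $n$ there is a $\kappa_n\in(0,1]$ such that $w=\kappa_ne_p(aM)$ satisfies
$$
\int_Sw=A\Gamma_p\rho'\sqrt V,\qquad 0\le w\le V^{o(1)},\qquad 1+w\le e^{aM}.
$$
By (1.4), $e^{aZ(\psi_s)-A/2}=e^{am(s)}Y(s)\ge(1-V^{-1})(1+w(s))Y(s)$. Hence
$$
\int_S\bigl(e^{aZ(\psi_s)-A/2}-1\bigr)\,ds\ \ge\ \int_S(1+w)(Y-1)\,ds+A\Gamma_p\rho'\sqrt V-O_p(1).
$$
Lemma 3.2 and $J(A)=\Gamma A^2$ give $\liminf\mathbb P_f(W_n>x)\ge\Phi(\rho'\Gamma_p/\sqrt\Gamma-x)$. Let $p\to\infty$ and $\rho'\uparrow\rho$. ∎

## 4. The least favourable prior

The equality case of (2.1) suggests using well separated atoms of mass $a$. Put $N=\lceil r_n/A\rceil+1$. For $\delta\in(0,1)$, choose $N$ intervals in $S$ of common length
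$$
\ell=\frac{V}{(1+\delta)(N+2)},
$$
separated by gaps of at least $\delta\ell$. Both $N$ and $\ell$ have order $\sqrt V$. If $s_i$ and $s_i'$ lie in the $i$th interval, then
$$
\sum_{i\ne j}k(s_i-s'_j)\le2N\sum_{l\ge1}k(l\delta\ell)\le\frac{4N}{\delta\ell}\int_{\delta\ell/2}^\infty k . \tag{4.1}
$$
For fixed $\delta$ this tends to zero. We let $\delta=\delta_n\to0$ so slowly that it still does.

Draw $s_i$ uniformly from the $i$th interval, independently, and take the alternative given by Condition 1.1(ii). Call this prior $\pi$. We have $\|a\sum\psi_{s_i}\|^2\ge NA-o(1)$. By Lemma 3.1, all these alternatives satisfy $\Delta\ge NA-o(1)\ge r_n$ for large $n$. Let $\mathcal L$ be the likelihood ratio of the mixture $\mathbb P_\pi$ with respect to $\mathbb P_0$. For normal means we take $\bar\theta=0$ under both.

**Lemma 4.1.** *We have $\limsup\mathbb E_0\mathcal L^2\le e^{u^2}$.*

*Proof.* Let $g,g'$ be independent draws from $\pi$. The null expectation of the product of their likelihood ratios is $(1+\langle g,g'\rangle/n)^n$ in the sampling model and $e^{\langle g,g'\rangle}$ for normal means. So $\mathbb E_0\mathcal L^2\le\mathbb Ee^{\langle g,g'\rangle}$ in both cases. By Condition 1.1 and (4.1),
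$$
\langle g,g'\rangle=A\sum_ik(s_i-s_i')+o(1)
$$
uniformly. Therefore $\mathbb E_0\mathcal L^2\le(1+o(1))(1+J(A)/\ell)^N$. Finally, $NJ(A)/\ell\sim N^2J(A)/V\to\rho^2\Gamma$. ∎

The statistic $W_n$ accounts for all of this second moment, and this determines $\mathcal L$. The argument is the one used in small subgraph conditioning [15].

*Proof of Theorem 1.4.* Let $\xi$ be standard normal and put $\lambda_K(x)=\exp\{u\min(x,K)-u^2/2\}$. For finite $K$ this function is bounded, continuous and nondecreasing. By Lemma 3.3,
$$
\liminf\mathbb E_0\{\mathcal L\lambda_K(W_n)\}=\liminf\mathbb E_\pi\lambda_K(W_n)\ge\mathbb E\lambda_K(\xi+u)=\mathbb E\lambda_\infty(\xi)\lambda_K(\xi).
$$
Since $\mathbb E\lambda_\infty(\xi)^2=e^{u^2}$, Lemma 4.1 and the null limit of $W_n$ give
$$
\limsup\mathbb E_0\{\mathcal L-\lambda_K(W_n)\}^2\le\mathbb E\{\lambda_\infty(\xi)-\lambda_K(\xi)\}^2=:\epsilon_K^2, \tag{4.2}
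$$
and $\epsilon_K\to0$ as $K\to\infty$. In particular, $\mathbb E_\pi\varphi_n^*\to\mathbb E\lambda_\infty(\xi)1\{\xi>z\}=\Phi(u-z)$. Together with Lemma 3.3, this gives the limit of $\beta_n(\varphi_n^*,r_n)$.

Now let $\varphi_n$ have asymptotic level $\alpha$. Put $\lambda=\lambda_\infty(z)$ and
$$
D_n=\mathbb E_0\bigl\{|\lambda_{z+1}(W_n)-\lambda|\,|\varphi_n^*-\varphi_n|\bigr\}.
$$
For $K\ge z+1$, the quantities $\lambda_K(W_n)-\lambda$ and $\varphi_n^*-\varphi_n$ never have opposite signs. So (4.2) yields
$$
\mathbb E_\pi(\varphi_n^*-\varphi_n)\ge D_n+\lambda\,\mathbb E_0(\varphi_n^*-\varphi_n)-\epsilon_K-o(1)\ge D_n-\epsilon_K-o(1).
$$
Letting $K\to\infty$, we obtain $\limsup\{\beta_n(\varphi_n,r_n)+D_n\}\le\Phi(u-z)$. This proves the bound. If the bound is attained, then $D_n\to0$. As $W_n$ has a continuous null limit law, it follows that $\mathbb E_0|\varphi_n^*-\varphi_n|\to0$. ∎

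## 5. Verification of Condition 1.1

Put $L=\log n$ and $b=\log L$. In all the examples $V$ has the order of a power of $L$. So $e^{-cb^2}$ is negligible for each $c>0$, and powers of $b$ are $V^{o(1)}$.

We also use the following bound. If $\chi$ is centered, $\|\chi\|\le1$ and $\|\chi\|_\infty=O(\sqrt n)$, then for fixed real $t$,
$$
\mathbb E_0\,e^{tZ(\chi)}=O(1). \tag{5.1}
$$
This holds because $e^y\le1+y+Cy^2$ on bounded sets.

### 5.1. Decreasing densities and ordered means

For $t\in(0,1)$ let
$$
s=\log\frac t{1-t},\qquad\psi_s(x)=\frac{1\{x\le t\}-t}{\sqrt{t(1-t)}} .
$$
Direct computation gives
$$
\langle\psi_s,\psi_r\rangle=e^{-|s-r|/2}=k(s-r),\qquad\|\psi_s\|_\infty=e^{|s|/2},\qquad\|\psi_s\|_1\le2e^{-|s|/2}.
$$
The function $k$ has the form (1.2), since $e^{-\sqrt x/2}$ is completely monotone. Take $S=[-L+b^2,L-b^2]$. Then (i) holds, and (ii) holds with $g=a\sum\psi_{s_i}$.

Every decreasing integrable $g$ with mean zero satisfies
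$$
g(x)=\int(1\{x\le t\}-t)\,(-dg)(t)
$$
almost everywhere. Thus $g=\int\psi_s\,\nu(ds)$ for a positive measure $\nu$ on $\mathbb R$, and $m(s)=\langle g,\psi_s\rangle=(k*\nu)(s)$. In particular, $m(s)\ge k(s-r)m(r)$. Define
$$
R_n=\Bigl\{\int_{-L}^Le^{aZ(\psi_s)}\,ds>L^2\Bigr\},\qquad m^*=\max_{|s|\le L}m(s).
$$
By (5.1) and Markov's inequality, $\mathbb P_0(R_n)\to0$.

Let $F$ be the distribution function of $f$. We have $F(t)\ge t$, and $nt(1-t)\ge1/4$ for $|s|\le L$. For these $s$,
$$
\operatorname{Var}_fZ(\psi_s)=\frac{F(t)(1-F(t))}{t(1-t)}\le1+\frac{m(s)}{\sqrt{nt(1-t)}}\le1+2m^* .
$$
Let $I\subset[-L,L]$ be a unit interval containing a maximizer of $m$. Then $\int_IZ(\psi_s)\,ds$ has mean at least $m^*/e$ and variance at most $1+2m^*$. If $m^*\ge7b/a$, it exceeds $m^*/3$ with probability tending to one, and then $R_n$ occurs by Jensen's inequality. Consequently,
$$
\limsup\mathbb P_f(R_n)<1\quad\text{implies}\quad m^*=O(b). \tag{5.2}
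$$

In that case $\nu(I)\le e^{1/2}m^*=O(b)$ for all unit intervals $I\subset[-L,L]$. Let $\mu$ be the restriction of $\nu$ to $S$. Then (1.3) and (1.4) hold. Let $g_1$ and $g_2$ be the contributions to $g$ from $[-L,L]\setminus S$ and from $\{|s|>L\}$. Then $\|g_1\|=O(b^3)$, and
$$
\sqrt n\|g_2\|_1\le2\int_{|s|>L}e^{(L-|s|)/2}\,\nu(ds)\le2\{m(L)+m(-L)\}=O(b).
$$
This proves (iii).

For normal means, replace $\psi_s$ by $\psi_{\bar s}$ for $|s|\le L$, where $\bar s$ is the nearest point of the grid $\{\log(i/(n-i)):1\le i<n\}$. The displacement is at most 1, and it is negligible on $S$. All variances equal 1. The measure $\nu$ is carried by the grid, so $g_2=0$. The argument above applies unchanged and gives Example 1.1.

*Proof of Theorem 1.2.* Since $V\sim2L$, Theorem 1.4 gives the assertions with $W_n$ in place of $T_n$. Now
$$
T_n=\{2LJ(A)\}^{-1/2}\int_{-L}^L\bigl(e^{aZ(\psi_s)-A/2}-1\bigr)\,ds,
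$$
and $[-L,L]\setminus S$ has length $2b^2$. By (5.1), $T_n-W_n\to0$ in null probability. On $R_n$ we have $T_n>z$ for large $n$. Off $R_n$ we have $T_n\ge(V/2L)^{1/2}W_n-o(1)$, because the integrand is at least $-1$. By Lemma 3.3, the test $1\{T_n>z\}$ therefore also attains the bound. ∎

### 5.2. Convex decreasing densities

For $v=e^s\in(0,1]$, put
$$
q_s(x)=\sqrt{3/v}\,(1-x/v)_+,\qquad\bar q_s=\int q_s=\tfrac12\sqrt{3v},\qquad\psi_s=q_s-\bar q_s .
$$
Then $\langle q_s,q_r\rangle=k(s-r)$, with $k$ as in Example 1.2. The Fourier transform of $k$ is $3/\{(\omega^2+\frac14)(\omega^2+\frac94)\}$. It is completely monotone in $\omega^2$, hence a mixture of centered Gaussian functions, so $k$ has the form (1.2). With $S=[-L+b^2,-b^2]$, parts (i) and (ii) are immediate.

A convex decreasing density is a constant plus a positive mixture of the functions $(v-x)_+$, $0<v\le1$. So $g=\int\psi_s\,\nu(ds)$ with $\nu\ge0$. Use the events $R_n$ of Section 5.1. If $\limsup\mathbb P_f(R_n)<1$, then (5.2) gives
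$$
\int\Psi_s(t)\,\nu(ds)=\int_0^tg=O(b\sqrt t),\qquad 1/n\le t\le1/2,
$$
where $\Psi_s(t)=\int_0^t\psi_s\ge0$. If $2t\le v\le\min(6t,1)$, then
$$
\Psi_s(t)=t\sqrt{3/v}\,\Bigl(1-\frac t{2v}-\frac v2\Bigr)\ge\frac{\sqrt t}6 .
$$
So $\nu(I)=O(b)$ for unit intervals $I\subset[\log(2/n),0]$. If $v<2/n$, then $\Psi_s(1/n)\ge\bar q_s/2\ge\|\psi_s\|_1/4$ for large $n$.

Let $\mu$ be the restriction of $\nu$ to $S$, let $g_2$ be the contribution of $v<2/n$, and let $g_1$ be the remainder. Then (1.3) holds, $\|g_1\|=O(b^3)$ and $\sqrt n\|g_2\|_1=O(b)$. Finally, (1.4) holds because centered decreasing functions have nonnegative inner products.

### 5.3. Normal location mixtures

Here $P_0=N(0,1)$, with density $\phi$, and $f(x)=\int e^{rx-r^2/2}\,G(dr)$. Put $q_r(x)=e^{rx-r^2}$. Then
$$
\langle q_s,q_r\rangle=e^{-(s-r)^2/2},\qquad q_r(x)^2\phi(x)=\phi(x-2r),\qquad q_r(x)\le e^{x^2/4},\qquad\int q_r=e^{-r^2/2}.
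$$
Define $B=[-x_n,x_n]$ by $P_0(B^c)=1/n$, so that $x_n\sim\sqrt{2L}$ and $\phi(x_n)\asymp x_n/n$. Take
$$
S=\{b\le|s|\le x_n/2-b\},\qquad\tilde q_s(x)=q_s(x)1\{|x-2s|\le b\},\qquad\psi_s=\tilde q_s-\int\tilde q_s .
$$
The function $\tilde q_s$ vanishes outside $\{b\le|x|\le x_n-b\}$. So $n^{-1/2}\|\psi_s\|_\infty$ is negligible. The same is true of $\|\tilde q_s-q_s\|$ and $\int q_s$, and (i) follows. For (ii), let $G$ put mass $an^{-1/2}e^{-s_i^2/2}$ at each $s_i$ and the remaining mass at 0.

*The preliminary test.* For $1\le|r|\le x_n$, put $\chi_r=q_r1_B/\|q_r1_B\|$. By symmetry, consider $r>0$. Integrating over $[x_n-1/x_n,x_n]$ gives $\|q_r1_B\|^2\ge c\,\phi(x_n-2r)/x_n$. Hence
$$
\|\chi_r\|_\infty^2=\chi_r(x_n)^2=O(x_n/\phi(x_n))=O(n).
$$

The speed of the curve $r\mapsto\chi_r$ in $L_2(P_0)$ is the standard deviation of a $N(2r,1)$ variable conditioned on $B$. This is at most 1. For $2r>x_n$ it is also at most $\sqrt2/(2r-x_n)$, since the distance of that variable to $x_n$ is stochastically smaller than an exponential variable of rate $2r-x_n$. The part of the curve indexed by $S'=\{1\le|r|\le x_n\}\setminus S$ therefore has length $O(b)$.

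Cut $S'$ into $O(b)$ intervals of arc length at most 1. Cut each component of $S$ into unit intervals, with one shorter remainder. Choose a point $r_I$ in each of these intervals $I$. Then $\langle\chi_r,\chi_{r_I}\rangle\ge1/2$ for $r\in I$. Consider the $O(\sqrt L)$ functions
$$
\chi_{r_I},\qquad\sqrt n\,1_{B^c},\qquad\sin x,\qquad e^{-x^2/2}. \tag{5.3}
$$
Let $R_n$ be the event that $|Z(\chi-\int\chi)|>b$ for one of them. By (5.1), $\mathbb P_0(R_n)=O(L^{-1/2})$.

*The decomposition.* Suppose $\limsup\mathbb P_f(R_n)<1$. Chebyshev's inequality gives, uniformly over (5.3),
$$
|\langle g,\chi\rangle|\le b+C\Bigl(\int\chi^2f\Bigr)^{1/2}. \tag{5.4}
$$
Under $N(r,1)$, the last two functions in (5.3) have means $e^{-1/2}\sin r$ and $2^{-1/2}e^{-r^2/4}$. Hence
$$
\sqrt n\int\min(r^2,1)\,G(dr)=O(b),\qquad\sqrt n\int_{|r|<1}r\,G(dr)=O(b).
$$
Write $g=g_c+g_+$, where
$$
g_+=\int q_r\,\nu(dr)\ge0,\qquad\nu(dr)=\sqrt n\,e^{r^2/2}1\{|r|\ge1\}\,G(dr).
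$$
For $|r|<1$ we have $|e^{rx-r^2/2}-1-rx|\le Cr^2e^{2|x|}$. It follows that $|g_c(x)|\le Cb\,e^{2|x|}$, and so $\|g_c\|=O(b)$.

Each remaining function $\chi$ in (5.3) is nonnegative, with $\|\chi\|=1$ and $\|\chi\|_\infty=O(\sqrt n)$. For these functions, $\int\chi^2f\le Cb+C\langle g_+,\chi\rangle$. Then (5.4) forces $\langle g_+,\chi\rangle=O(b)$. Consequently,
$$
\int_I\|q_r1_B\|\,\nu(dr)=O(b)\quad\text{for each }I,\qquad\sqrt n\,\|g_+1_{B^c}\|_1=O(b). \tag{5.5}
$$

Let $\mu$ be the restriction of $\nu$ to $S$. Since $\|q_r1_B\|\ge1/2$ on $S$, (1.3) holds. For (1.5), take
$$
g_1=g_c+\int_S(q_r-\psi_r)\,\nu(dr)+1_B\int_{S'}q_r\,\nu(dr),
$$
$$
g_2=1_{B^c}\int_{S'}q_r\,\nu(dr)+\int_{|r|>x_n}q_r\,\nu(dr).
$$
By (5.5), $\|g_1\|=O(b^2)$. For $|r|>x_n$, at least half of the integral of $q_r$ comes from $B^c$, so $\sqrt n\|g_2\|_1=O(b)$. Finally,
$$
\langle g,\psi_s\rangle=\langle g,\tilde q_s\rangle\ge\int_S\langle q_r,\tilde q_s\rangle\,\nu(dr)-\|g_c1\{|x|\ge b\}\|,
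$$
and the right side equals $(k*\mu)(s)$ up to a negligible error. This is (1.4), and Example 1.3 is proved.

## 6. The power of the Grenander functionals

We couple each alternative with the null hypothesis by writing $X_i=F^{-1}(U_i)$, with $U_i$ uniform. Let $\hat u_n$ be the Grenander estimator of the $U_i$, and let $\hat U_n$ be its distribution function. Put
$$
\Lambda_n=\sum_i\log\hat f_n(X_i)=n\int\hat f_n\log\hat f_n,
$$
and let $\Lambda_n^0$ be the same statistic for the $U_i$.

The function $\check F=\hat U_n\circ F$ is a concave distribution function above $\mathbb F_n$, with density $\check f=(\hat u_n\circ F)f$. It therefore lies above the least concave majorant of $\mathbb F_n$. The Hardy–Littlewood–Pólya majorization inequality gives
$$
\int_0^1\kappa(\hat f_n)\le\int_0^1\kappa(\check f)\qquad\text{for continuous convex }\kappa. \tag{6.1}
$$

**Lemma 6.1.** *For every decreasing density $f$, we have $\Lambda_n-\Lambda_n^0\ge n\int\log f\,d\mathbb F_n$. If $f$ is bounded, then also $\Lambda_n-\Lambda_n^0\le n\int\log f\,d\check F$.*

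*Proof.* The first inequality says that $\hat f_n$ has at least the likelihood of $\check f$. The second is (6.1) with $\kappa(x)=x\log x$. ∎

*Proof of Theorem 1.3.* (a) Let $f=1+\epsilon$ on $[0,1/2]$ and $f=1-\epsilon$ on $(1/2,1]$. We consider both $\epsilon=0$ and the value for which $\Delta=\rho\sqrt L$. In the second case $n\epsilon^2\sim\rho\sqrt L$.

The function $\log f$ takes two values that differ by $O(\epsilon)$. Both $\mathbb F_n(1/2)$ and $\check F(1/2)$ equal $F(1/2)+O_p(n^{-1/2})$. By Lemma 6.1,
$$
2\Lambda_n=2\Lambda_n^0+2n\int f\log f+O_p(\sqrt n\,\epsilon)=2\Lambda_n^0+n\epsilon^2+o_p(\sqrt L). \tag{6.2}
$$

Next we compare $Q_n(h)$ with $2\Lambda_n$. Let $\mathbb U_n$ be the empirical distribution function of the $U_i$, and put
$$
K=\sup_{0<t\le1}\frac{\mathbb U_n(t)}t,\qquad H=\sup_{0<t<1}\frac{\sqrt n\,(\mathbb U_n(t)-t)}{\sqrt{t(1-t)}} .
$$
Then $K=O_p(1)$ by the maximal inequality for reverse martingales, and $H^2=O_p(\log\log n)$ by [14].

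The function $\hat U_n(t)-t$ is concave, vanishes at 0 and 1, and is at most $H\sqrt{t(1-t)/n}$. Hence $|\hat u_n(t)-1|\le\min\{K,H/\sqrt{nt(1-t)}\}$, and integration gives $n\int|\hat u_n-1|^3\le CKH^2$. By (6.1),
$$
n\int|\hat f_n-1|^3\le Cn\int|\hat u_n-1|^3+Cn\epsilon^3=O_p(\log\log n).
$$
On bounded sets, $h$ differs from its quadratic Taylor polynomial at 1 by $O(|x-1|^3)$. Also $\hat f_n\le2K$ and $\int(\hat f_n-1)=0$. So
$$
Q_n(h)=n\int(\hat f_n-1)^2+O_p(\log\log n).
$$
This applies in particular to $x\log x$, and therefore $Q_n(h)=2\Lambda_n+O_p(\log\log n)$. By (6.2) and Theorem 1.1, the size tends to $\alpha$, and the power against our alternative tends to $\Phi(\rho/\sqrt3-z)$.

(b) For every $f$,
$$
\mathbb E_f\exp\Bigl\{-\tfrac12\sum_i\log f(X_i)\Bigr\}=\Bigl(1-\frac\Delta{8n}\Bigr)^n\le e^{-\Delta/8}.
$$
By Markov's inequality and Lemma 6.1, $2\Lambda_n\ge2\Lambda_n^0+\Delta/2-4x$ with probability at least $1-e^{-x}$. Thus the lower limit of the guaranteed power is at least $\Phi(\rho/(2\sqrt3)-z)$.

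Conversely, let $f$ be uniform on $[0,1-\delta]$, with $\Delta=8n(1-\sqrt{1-\delta})=\rho\sqrt L$. Then $2\Lambda_n-2\Lambda_n^0=-2n\log(1-\delta)\sim\Delta/2$, so this value is attained.

(c) Let $\Pi$ be the Euclidean projection onto the cone $\mathcal K$ of decreasing vectors with sum zero. The statistic is $\bar\chi^2=|\Pi X|^2$. We may write $X=\theta+\xi$ with $\theta\in\mathcal K$ and $\xi$ a standard normal vector.

Under the null hypothesis, $\bar\chi^2$ is a mixture of $\chi^2_{C_n-1}$ laws, where $C_n$ is distributed as the number of cycles of a uniform permutation of $n$ objects [18]. Since $C_n$ is asymptotically normal with mean and variance $L$, we get $(|\Pi\xi|^2-L)/\sqrt{3L}\xrightarrow{\mathcal D}N(0,1)$.

Now $|\Pi X|^2=\max_{v\in\mathcal K}\{2v\cdot X-|v|^2\}$. Choosing $v=\Pi\xi+\theta$ gives a lower bound. The inequality $v\cdot\xi\le v\cdot\Pi\xi$ on $\mathcal K$ gives an upper bound. Together,
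$$
2\theta\cdot\xi\ \le\ |\Pi X|^2-|\Pi\xi|^2-|\theta|^2\ \le\ 2\theta\cdot\Pi\xi .
$$
The left side is $O_p(|\theta|)$, uniformly in $\theta$. The partial sums of $\Pi\xi$ form the concave majorant of the centered partial sums of $\xi$, and so are $O_p(\sqrt n)$. Hence the right side is also $O_p(|\theta|)$ when $\theta$ has a single step at $\lfloor n/2\rfloor$. As $|\theta|^2=\Delta$, the assertion follows. ∎

**Remark 6.1.** General normal approximations to the power of likelihood ratio tests over Gaussian cones are given in [11]. Part (c) is in their spirit, and is included for the comparison with Example 1.1.

## 7. Conclusion

We obtained the exact asymptotic minimax power, and the essentially unique test attaining it, for four nonparametric testing problems. In each of them a least favourable prior consists of many well separated components of one amplitude $a$, determined by the one-dimensional problem (1.1). The optimal test averages the approximate likelihood ratios of single components of that amplitude. The Grenander functionals of [8, 9] fall short of this test by a factor of at least 2.31 in sample size.

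The asymptotic parameter is $\log n$, and we make no claim about the accuracy of the normal approximations in samples of moderate size. The null law of $T_n$ is free of unknown parameters, so critical values can be simulated. We have not treated densities on $[0,1]^d$ that decrease in each coordinate. For $d\ge2$ they are not mixtures of the translates of a single component, and Lemma 2.1 does not apply.
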